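# Quasi-convex Feasibility Problems: A Deadline Control and Optimal Deterministic Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quasi-convex feasibility problem (QFP) with $m$ Hölder continuous constraints, and measure cost by the number of evaluations of a single constraint and its quasi-subgradient. In this measure, the best bound of Hu, Li, Yu and Yip for subgradient methods is of order $m\chi^2$, where $\chi$ is the ratio of the initial distance to the required accuracy in units of length. We propose a deterministic subgradient method whose cost is of order $m\chi+\chi^2$, with no logarithmic factor. Its control gives each constraint an adaptive deadline. Under a Hölder-type error bound, a restarted version improves the known linear and sublinear convergence rates accordingly. It uses the Hölder constants but not the error bound constants. We also prove matching lower bounds for all deterministic methods, in high dimension and for condition numbers or budgets that are not too small. The constants depend only on the orders of the Hölder condition and the error bound. As an application, the dimension-free deterministic complexity of minimizing the maximum of $m$ convex 1-Lipschitz functions over the unit ball is $\Theta(m/\delta+1/\delta^2)$ for small accuracy $\delta$.

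*Keywords:* quasi-convex feasibility problem, subgradient method, control scheme, oracle complexity, convergence rate

*2010 MSC:* 65K05, 90C26, 90C60

## 1. Introduction

Given quasi-convex functions $f_i:\mathbb R^n\to\mathbb R$, $i\in I:=\{1,\dots,m\}$, and a compact convex set $X$, the quasi-convex feasibility problem (QFP) asks for a point of

$$S:=\{x\in X: f_i(x)\le 0\text{ for each } i\in I\}. \tag{1.1}$$

We measure infeasibility by $F^+(x):=\max\{0,f_1(x),\dots,f_m(x)\}$. An *oracle call* returns the value and one unit quasi-subgradient of one function $f_i$ at one point.

For convex constraints, subgradient projection methods go back at least to Censor and Lent [6]; see the survey [4]. Censor and Segal [7] carried them over to the QFP and proved convergence; see also [16].

The quantitative theory is due to Hu, Li, Yu and Yip [9]. Suppose that the $f_i$ are Hölder continuous of order $\beta$ with modulus $L$, and that $\mathrm d^q(x,S)\le\kappa F^+(x)$ on $X$. Put $\sigma:=(\kappa L)^{1/\beta}$. The most violated constraint control evaluates all $m$ functions in each iteration. Hence the main rate theorem [9, Theorem 3.8], with the constants from its proof, bounds the error after $k$ calls by a multiple of

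$$\exp\Big(-\frac{k}{2m\sigma^2}\Big)\quad(q=\beta),\qquad \Big(\sigma\sqrt{\frac mk}\Big)^{\frac{\beta}{q-\beta}}\quad(q>\beta). \tag{1.2}$$

The stochastic control has the same bounds in expectation [9, Theorem 3.12]. The bounds for the cyclic and parallel controls have $m^2$ in place of $m$.

The closest results on the role of $m$ concern minimizing the maximum of convex Lipschitz functions. Carmon, Jambulapati, Jin and Sidford [5] and Asi et al. [2] improved on the subgradient method by randomization; see also the comparison in [8]. The deterministic improvement based on Nesterov's smoothing [15] needs Lipschitz gradients, as discussed in [5]. For general nonsmooth components, even convex ones, we know of no earlier dimension-free deterministic bound better than that of the subgradient method.

The table lists the orders of the number of calls needed for accuracy $\delta$. Here $\chi=R(L/\delta)^{1/\beta}\ge1$, $R$ bounds the initial distance to a solution, and $\beta$ is fixed.

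| Method | Functions | Type | Oracle calls |
|---|---|---|---|
| Cyclic or parallel control [9] | quasi-convex, Hölder | deterministic | $m^2\chi^2$ |
| Most violated control [9] | quasi-convex, Hölder | deterministic | $m\chi^2$ |
| Stochastic control [9] | quasi-convex, Hölder | randomized | $m\chi^2$ |
| Asi et al. [2, Theorem 4] | convex, Lipschitz | randomized | $(m(\chi\log m)^{2/3}+\chi^2)\log^2\chi$ |
| Deadline control (Theorem 3.1) | quasi-convex, Hölder | deterministic | $m\chi+\chi^2$ |

Thus up to $\chi$ constraints can be handled at the same order of cost as one. In that range our bound is also smaller than the randomized bound of [2]. For much larger $m$ the bound of [2] is smaller in the convex case, and our lower bound shows that it requires randomization.

Our main result, Theorem 3.2, replaces (1.2) by

$$\exp\Big(-\frac{k}{C(m\sigma+\sigma^2)}\Big)\quad(q=\beta),\qquad \Big(\sigma\Big(\frac mk+\frac1{\sqrt k}\Big)\Big)^{\frac{\beta}{q-\beta}}\quad(q>\beta), \tag{1.3}$$

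where $C$ depends only on $\beta$. The exponent of the linear rate gains a factor of order $\min\{m,\sigma\}$. The sublinear rate no longer depends on $m$ once $k\ge m^2$. Section 4 shows that, in high dimension, no deterministic method improves (1.3) except in the constants, provided $\sigma\ge18$ in the first case and $k\ge m+3$ in the second.

Section 2 contains the preliminaries. Section 3 presents the method, its complexity and its convergence rates. Section 4 proves the lower bounds, Section 5 treats min-max problems, and Section 6 concludes.

## 2. Notations and preliminary results

We write $\mathbb B(x,r)$ for a closed Euclidean ball, $\mathrm d(x,Z)$ for the distance to a closed convex set $Z$, and $\mathrm P_Z$ for the projection onto $Z$. We also put

$$D:=\operatorname{diam}X,\qquad \Gamma(t):=mt+t^2\quad(t\ge0).$$

A function $f$ is quasi-convex when its sublevel sets are convex. Its quasi-subdifferential is

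$$\partial^*f(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever } f(y)<f(x)\}.$$

For quasi-convex $f$ this cone always contains a unit vector [10, Lemma 2.1]. The oracle call $(i,x)$ returns $f_i(x)$ and a unit vector $g_i(x)\in\partial^*f_i(x)$. The selection $g_i$ is part of the problem instance.

**Assumption 1.** Each $f_i$ is quasi-convex, and there are $\beta\in(0,1]$ and $L>0$ such that

$$|f_i(x)-f_i(y)|\le L\|x-y\|^\beta\quad\text{for all } i\in I,\ x\in X,\ y\in\mathbb R^n .$$

This assumption is in force throughout. When $S\ne\emptyset$, it implies

$$F^+(x)\le L\,\mathrm d^\beta(x,S). \tag{2.1}$$

The following estimate is standard; compare [11] and [9, Lemma 2.1].

**Lemma 2.1.** *Let $x\in S$, $\epsilon>0$ and $f_i(y)>L\epsilon^\beta$. Then*

$$\|y-\epsilon g_i(y)-x\|^2\le\|y-x\|^2-\epsilon^2 .$$

*Proof.* Put $g:=g_i(y)$. Since $f_i(x+\epsilon g)\le L\epsilon^\beta<f_i(y)$, we have $\langle g,x+\epsilon g-y\rangle\le0$. That is, $\langle g,y-x\rangle\ge\epsilon$, and expanding the square gives the claim. □

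**Remark 2.1.** In [9] the Hölder condition is stated on $X$ only. The analysis there rests on the inequality $f_i(y)\le L\langle g_i(y),y-x\rangle^\beta$ for $x\in S$ and $y\in X$ with $f_i(y)>0$. This inequality needs some control outside $X$: it fails for $X=[-1,1]\times\{0\}$, $f(x)=x_1+x_2$ and $L=\beta=1$. This explains the form of Assumption 1. Section 3 uses only that inequality and the Hölder condition on $X$, so it applies whenever the analysis of [9] does.

We shall also use the reflection identity

$$\|2u-b-x\|^2-\|b-x\|^2=4\langle u-b,u-x\rangle\qquad(u,b,x\in\mathbb R^n). \tag{2.2}$$

## 3. Subgradient method with the deadline control

### 3.1. The algorithm and its basic inequality

The method runs an artificial clock from $0$ to $1$. Constraint $i$ carries a vector $b_i$, the time $t_i$ of its last visit, and a period $h_i$. Its next visit is due at the deadline $t_i+h_i$. All constraints share one subgradient iterate $y$.

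**Algorithm 3.1.** *Choose $x_0\in X$, $R>0$, $T\ge1$ and $\delta>0$. Put $\tau:=1/T$ and $\Pi:=\mathrm P_{\mathbb B(x_0,R)}\circ\mathrm P_X$. Start with $t=0$, $y=x_0$, and $b_i=x_0$, $t_i=0$, $h_i=\tau$ for each $i\in I$. Repeat the following steps.*

*Step 1. Let $i$ be the least index minimizing $t_i+h_i$, and put $t':=\min\{1,t_i+h_i\}$. Define*

$$z(s):=\frac{\sum_{j\in I}h_j^{-1}b_j}{\sum_{j\in I}h_j^{-1}}\quad\text{for } s\in[t,t'), \tag{3.1}$$

*and set $t\leftarrow t'$. If $t_i+h_i>1$, stop and return $x_{\rm out}:=\mathrm P_X\big(\int_0^1z(s)\,ds\big)$.*

*Step 2. While $f_i(y)>\delta/2$, set $y\leftarrow\Pi(y-R\tau g_i(y))$. Then put $w:=y$.*

*Step 3. Compute*

$$\bar z:=\frac1{h_i}\int_{t_i}^{t}z(s)\,ds,\qquad a:=2\bar z-b_i,\qquad \gamma:=\max\Big\{1,\frac{\|2w-a-x_0\|}{2R}\Big\},$$

*and update*

$$y\leftarrow\Pi\Big(w+\frac{\tau}{100}(a-w)\Big),\quad b_i\leftarrow x_0+\frac{2w-a-x_0}{\gamma},\quad h_i\leftarrow\frac{1+\tau}{\gamma}h_i,\quad t_i\leftarrow t. \tag{3.2}$$

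One execution of Steps 2 and 3 is a *visit* to $i$. A visit with $N$ subgradient steps uses $N+1$ oracle calls.

**Remark 3.1.** (i) The new $b_i$ is the projection of $2w-a$ onto $\mathbb B(x_0,2R)$. When this projection is active, the period is divided by the same factor $\gamma$. Otherwise the period grows slowly. This rule is what yields a bound for every constraint without a factor $\log m$.

(ii) One can keep the two sums in (3.1), the running integral of $z$ and its values at the times $t_i$, and a heap of deadlines. Apart from $\mathrm P_X$, the work per call is then $O(n+\log m)$. The storage is $O(mn)$.

(iii) Several ingredients are borrowed. With equal fixed periods, no truncation and exact projections of $a$ in place of $w$, the recursion for the $b_i$ is the Peaceman–Rachford method [13] in a product space, a close relative of Spingarn's method [19]. The energy balance for unequal periods follows the scattering treatment of delays [1]. Carrying one subgradient iterate through successive subproblems is in the spirit of gradient sliding [12] and Polyak's switching scheme [17]. The period rule was suggested by the moving barriers of [3].

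In the next three lemmas and the proof of Theorem 3.1, we translate so that $x_0=0$. Since $0\in X$, the map $\Pi$ takes values in $X\cap\mathbb B(0,R)$. It does not increase the distance to any point of this set. By construction,

$$\|w\|\le R,\quad \|b_i\|\le2R,\quad \|z(s)\|\le 2R,\quad \|a-w\|\le7R,\quad 1\le\gamma\le4. \tag{3.3}$$

Moreover, Step 1 ensures that $t_i\le t\le t_i+h_i$ for all $i$ at all times.

Let $b_i(s)$ and $h_i(s)$ denote the values used in (3.1) at time $s$. For a fixed point $x$, put

$$E_i(s):=\frac{\|2z(s)-b_i(s)-x\|^2-\|b_i(s)-x\|^2}{h_i(s)} .$$

By (2.2) and (3.1),

$$\sum_{i\in I}E_i(s)=4\Big\langle\sum_{i\in I}\frac{z(s)-b_i(s)}{h_i(s)},\,z(s)-x\Big\rangle=0. \tag{3.4}$$

**Lemma 3.1.** *Let $x\in S\cap\mathbb B(0,R)$ and $L(R\tau)^\beta\le\delta/2$. Then each visit contains a finite number $N$ of subgradient steps. Let $y,b_i,t_i,h_i$ be the values before a visit to $i$, and $y^+,b_i^+$ the values after it. Then*

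$$\begin{aligned}&\|b_i^+-x\|^2+200T\|y^+-x\|^2+\big(4(\gamma-1)+200\tau N\big)R^2\\ &\qquad\le\|b_i-x\|^2+200T\|y-x\|^2+\tau R^2+\int_{t_i}^{t_i+h_i}E_i(s)\,ds.\end{aligned} \tag{3.5}$$

*Proof.* By Lemma 2.1 with $\epsilon=R\tau$, Step 2 is finite and

$$\|w-x\|^2\le\|y-x\|^2-N\tau^2R^2 .$$

Put $\eta:=\tau/100$. From (3.2) and (3.3),

$$\|y^+-x\|^2\le\|w-x\|^2-2\eta\langle w-a,w-x\rangle+49\eta^2R^2 .$$

Combine these inequalities and multiply by $2/\eta=200T$. As $98\eta\le\tau$, we obtain

$$4\langle w-a,w-x\rangle\le200T\big(\|y-x\|^2-\|y^+-x\|^2\big)-200\tau NR^2+\tau R^2. \tag{3.6}$$

The point $a$ is the mean of $2z(s)-b_i$ over $[t_i,t_i+h_i]$. Jensen's inequality therefore gives

$$\|a-x\|^2\le\|b_i-x\|^2+\int_{t_i}^{t_i+h_i}E_i(s)\,ds. \tag{3.7}$$

If $\gamma>1$, then $\|b_i^+\|=2R$, and so

$$\|\gamma b_i^+-x\|^2-\|b_i^+-x\|^2=(\gamma-1)\big(4(\gamma+1)R^2-2\langle b_i^+,x\rangle\big)\ge4(\gamma-1)R^2 .$$

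The same lower bound is trivial if $\gamma=1$. Since $\gamma b_i^+=2w-a$, identity (2.2) yields

$$\|b_i^+-x\|^2+4(\gamma-1)R^2\le\|a-x\|^2+4\langle w-a,w-x\rangle .$$

Substituting (3.6) and (3.7) proves (3.5). □

### 3.2. Oracle complexity

Fix $i$, and consider a moment of the run at which $i$ has had $p$ visits. Write $h^0=\tau$ and $b^0=0$. Let $w^l,\bar z^l,\gamma^l,b^l,h^l$ be the quantities produced by the $l$-th visit, where superscripts are indices. That visit closes a period of length $h^{l-1}$, so

$$\sum_{l=1}^ph^{l-1}=t_i\le1 .$$

The next two lemmas do not require $S\neq\emptyset$.

**Lemma 3.2.** *With this notation,*

$$h^p+\sum_{l=1}^p(\gamma^l-1)h^l\le2\tau \tag{3.8}$$

*and*

$$\tau p\le1+\frac32\sum_{l=1}^p(\gamma^l-1). \tag{3.9}$$

*Proof.* The period rule can be written as $(\gamma^l-1)h^l=h^{l-1}-h^l+\tau h^{l-1}$. Summing over $l$ gives (3.8). In particular,

$$\frac{(1+\tau)^p}{\prod_{l=1}^p\gamma^l}=\frac{h^p}{\tau}\le2 .$$

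Take logarithms and use $\ln(1+\tau)\ge\tau\ln2$ for $\tau\in(0,1]$, together with $\ln\gamma^l\le\gamma^l-1$ and $1/\ln2<3/2$. This gives (3.9). □

**Lemma 3.3.** *If Algorithm 3.1 stops, then for each $i\in I$ there is $\bar w_i\in X$ with*

$$f_i(\bar w_i)\le\delta/2\quad\text{and}\quad\|x_{\rm out}-\bar w_i\|\le11R\tau .$$

*Proof.* Use the above notation at termination. We have $p\ge1$ because the first deadline is $\tau\le1$. We also have $0\le1-t_i<h^p$. Define

$$\bar w_i:=\sum_{l=1}^ph^{l-1}w^l+(1-t_i)w^p .$$

This is a convex combination of points of the convex set $X\cap\{f_i\le\delta/2\}$, so it belongs to that set.

Step 3 gives $2(w^l-\bar z^l)=\gamma^lb^l-b^{l-1}$, and hence

$$2h^{l-1}(w^l-\bar z^l)=(h^lb^l-h^{l-1}b^{l-1})+(\gamma^lh^{l-1}-h^l)b^l. \tag{3.10}$$

The period rule implies $h^l\le(1+\tau)h^{l-1}$ and $h^{l-1}\le\gamma^lh^l$. Since $1\le\gamma^l\le4$, it follows that

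$$-\tau h^{l-1}\le\gamma^lh^{l-1}-h^l\le\big((\gamma^l)^2-1\big)h^l\le5(\gamma^l-1)h^l .$$

Sum (3.10) over $l$, and use $b^0=0$ and $\|b^l\|\le2R$. We get

$$\Big\|\sum_{l=1}^ph^{l-1}w^l-\int_0^{t_i}z(s)\,ds\Big\|\le R\Big(h^p+5\sum_{l=1}^p(\gamma^l-1)h^l+\tau\Big).$$

The remaining interval contributes $\|\int_{t_i}^1(w^p-z(s))\,ds\|\le3Rh^p$. By (3.8), the sum of the two bounds is at most $R(10\tau+\tau)$. Thus $\|\bar w_i-\int_0^1z(s)\,ds\|\le11R\tau$. Projection onto $X$ does not increase the distance to $\bar w_i$. □

**Theorem 3.1.** *Suppose that Assumption 1 holds and that $2L(11R/T)^\beta\le\delta$.*

(i) *If Algorithm 3.1 stops, then $F^+(x_{\rm out})\le\delta$ and $\|x_{\rm out}-x_0\|\le2R$.*

(ii) *If $S\cap\mathbb B(x_0,R)\ne\emptyset$, then Algorithm 3.1 stops after at most $3mT+120T^2$ oracle calls.*

*Proof.* (i) By Lemma 3.3, $f_i(x_{\rm out})\le\delta/2+L(11R\tau)^\beta\le\delta$ for each $i$. The distance bound follows from (3.3) and $x_0\in X$.

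(ii) Fix $x\in S\cap\mathbb B(0,R)$ and consider the first $K$ visits. Let $N$ be their total number of subgradient steps, and $G$ the sum of their values $\gamma-1$. Let $t,t_i,b_i,h_i$ be the values just after these visits.

The periods of $i$ closed so far partition $[0,t_i)$. By (3.4), the integrals in (3.5) therefore add up to

$$\sum_{i\in I}\int_0^{t_i}E_i(s)\,ds=-\sum_{i\in I}\int_{t_i}^tE_i(s)\,ds\le\sum_{i\in I}\frac{t-t_i}{h_i}\|b_i-x\|^2\le\sum_{i\in I}\|b_i-x\|^2 .$$

Now sum (3.5) over the $K$ visits. The squared distances telescope, and the final terms $\|b_i-x\|^2$ cancel against the last display. Each initial squared distance is at most $R^2$. Dividing by $R^2$, we obtain

$$4G+200\tau N\le m+200T+\tau K .$$

Summing (3.9) over $i$ gives $\tau K\le m+\frac32G$. Consequently $\frac52G+200\tau N\le2m+200T$, and

$$\tau(K+N)\le m+\tfrac32G+\tau N\le m+\tfrac35(2m+200T)\le3m+120T .$$

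The first $K$ visits use $K+N$ calls. Every visit is finite and the bound holds for every $K$ that is reached, so the algorithm stops within the stated number of calls. □

The distance to $S$ need not be known. Suppose that $S\ne\emptyset$ and $0<\delta<F^+(x_0)$, and put $\epsilon:=\frac1{11}(\delta/(2L))^{1/\beta}$. For $T=1,2,4,\dots$, run Algorithm 3.1 from $x_0$ with $R=T\epsilon$, and abandon the run if it needs more than $3mT+120T^2$ calls. Evaluate $F^+$ at each output. Let $\mathcal A(x_0,\delta)$ be the first output with $F^+\le\delta$.

**Corollary 3.1.** *In this setting, let $\chi:=\mathrm d(x_0,S)(2L/\delta)^{1/\beta}$. Then $\mathcal A(x_0,\delta)$ is computed with at most $10^5\,\Gamma(\chi)$ calls, and*

$$\|\mathcal A(x_0,\delta)-x_0\|\le4\,\mathrm d(x_0,S).$$

*Proof.* We have $\chi>1$ by (2.1), and $\mathrm d(x_0,S)=11\chi\epsilon$. By Theorem 3.1, every run with $T\ge11\chi$ succeeds. Hence the last value of $T$ is less than $22\chi$.

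A run and its test cost at most $4mT+120T^2$ calls. The total is thus at most $8m(22\chi)+160(22\chi)^2\le10^5\,\Gamma(\chi)$. The output lies within $2T\epsilon\le4\,\mathrm d(x_0,S)$ of $x_0$. □

### 3.3. Convergence rates

We use the same regularity condition as [9, Definition 3.2].

**Definition 3.1.** The QFP has the *Hölder-type error bound property* of order $q$ and modulus $\kappa$ if $S\neq\emptyset$ and

$$\mathrm d^q(x,S)\le\kappa F^+(x)\quad\text{for each } x\in X. \tag{3.11}$$

To exploit it, we restart whenever the violation has been halved. Restarting on a decrease of the function value is a standard device; see [18].

**Algorithm 3.2.** *Choose $x_0\in X$. Given $x_j$, stop if $F^+(x_j)=0$. Otherwise put*

$$x_{j+1}:=\mathcal A\big(x_j,\tfrac12F^+(x_j)\big).$$

Let $\hat x_k$ denote the last point $x_j$ available after $k$ oracle calls. The following is our main result.

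**Theorem 3.2.** *Suppose that Assumption 1 holds, and that (3.11) holds with $q\ge\beta$. Put $\sigma:=(\kappa L)^{1/\beta}$. Then $\{\hat x_k\}$ converges to some $\bar x\in S$. Moreover, there is a constant $C$, depending only on $\beta$ and $q$, such that the following hold for each $k\ge1$.*

(i) *If $q=\beta$, then*

$$\|\hat x_k-\bar x\|\le64D\exp\Big(-\frac{k}{C(m\sigma+\sigma^2)}\Big).$$

(ii) *If $q>\beta$, then*

$$\|\hat x_k-\bar x\|\le C\Big(\sigma\Big(\frac mk+\frac1{\sqrt k}\Big)\Big)^{\frac\beta{q-\beta}} .$$

*Proof.* Below, $C_1$ and $C_2$ depend only on $\beta$ and $q$. Put $\nu:=q/\beta$ and $e_j:=(\kappa F^+(x_j))^{1/q}$. Then

$$\mathrm d(x_j,S)\le\min\{D,e_j\},\qquad e_{j+1}\le2^{-1/q}e_j .$$

Corollary 3.1 gives $\|x_{j+1}-x_j\|\le4e_j$. So $\{x_j\}$ terminates at, or converges to, a point $\bar x\in S$, and

$$\|x_j-\bar x\|\le\min\Big\{D,\frac{4e_j}{1-2^{-1/q}}\Big\}. \tag{3.12}$$

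For $x_j\notin S$, define

$$\chi_j:=\min\{D,e_j\}\Big(\frac L{F^+(x_j)}\Big)^{1/\beta}=\sigma\min\{D,e_j\}\,e_j^{-\nu}.$$

By (2.1), $\chi_j\ge1$. By Corollary 3.1, passing from $x_j$ to $x_{j+1}$ costs at most $10^5\,\Gamma(4^{1/\beta}\chi_j)$ calls.

Fix $k$ and let $\hat x_k=x_j$. If $x_j\in S$, then $x_j=\bar x$ and we are done. Otherwise $x_{j+1}$ is not yet available. Including the $m$ calls needed for $F^+(x_0)$, we obtain

$$k\le C_1\sum_{l=0}^j\Gamma(\chi_l). \tag{3.13}$$

(i) Here $q=\beta\le1$, so $e_{l+1}\le e_l/2$. Also $\Gamma(\chi_l)\le\Gamma(\sigma)\min\{1,D/e_l\}$. Let $p$ be the number of indices $l\le j$ with $e_l\le D$. The remaining indices contribute at most $2\Gamma(\sigma)$ to the sum in (3.13), so

$$k\le C_1\Gamma(\sigma)(p+2).$$

On the other hand, $\min\{D,e_j\}\le2^{1-p}D$. By (3.12),

$$\|x_j-\bar x\|\le8\min\{D,e_j\}\le64D\,2^{-(p+2)}\le64D\,2^{-k/(C_1\Gamma(\sigma))}.$$

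(ii) Put $\xi:=\sigma e_j^{1-\nu}$. For $l\le j$ we have $\chi_l\le\sigma e_l^{1-\nu}\le2^{-(j-l)(\nu-1)/q}\xi$. Hence (3.13) gives $k\le C_2(m\xi+\xi^2)$. One of the two terms on the right is at least $k/2$, so

$$\frac{e_j^{\nu-1}}\sigma=\frac1\xi\le\frac{2C_2m}k+\sqrt{\frac{2C_2}k}.$$

Together with (3.12), this proves (ii). □

**Remark 3.2.** Like the dynamic stepsize rule of [9], Algorithm 3.2 uses $L$ and $\beta$ but not $\kappa$ or $q$. The roles can be exchanged, because Algorithm 3.1 itself does not refer to $L$ or $\beta$.

If a bound $R\ge\mathrm d(x_0,S)$ is known, keep $R$ fixed while doubling $T$. The proof of Corollary 3.1 then applies with $R$ in place of $\mathrm d(x_0,S)$. Taking $R=\min\{D,e_j\}$ at stage $j$ gives the rates of Theorem 3.2 for a method that knows $\kappa$, $q$ and $D$, but not the Hölder constants.

## 4. Optimality among deterministic methods

A *deterministic method* knows $X$ and all the constants. It chooses each call $(i,x)\in I\times\mathbb R^n$ as a function of the earlier answers. After $k$ calls it outputs a point $\hat x_k$ chosen in the same way. Memory and arithmetic are unrestricted.

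Fix $\chi\ge18$, $k\ge1$ and $n\ge2k+\chi+2$. Call an instance $\{\phi_i\}_{i\in I}$ *normalized* if $X=\mathbb B(0,1)$, $S\ne\emptyset$, each $\phi_i$ is nonnegative, quasi-convex and 1-Lipschitz on $\mathbb R^n$, and

$$\mathrm d(x,S)\le\chi\max_{i\in I}\phi_i(x)\quad\text{for each } x\in X. \tag{4.1}$$

At a zero of $\phi_i$ every unit vector is a quasi-subgradient, and the oracle returns a fixed one.

The first construction below adapts the round-by-round adversary of Woodworth and Srebro [20]. The second is a truncated, geometrically scaled variant of the resisting oracle of Nemirovski and Yudin [14].

**Lemma 4.1.** *Let $m\ge2$. For each deterministic method there is a normalized instance with convex functions on which*

$$\mathrm d(\hat x_k,S)\ge\tfrac14\exp\big(-54k/(m\chi)\big).$$

*Proof.* Put

$$\theta:=1-9/\chi,\quad c:=\tfrac12\sqrt{1-\theta^2},\quad p:=\lfloor m/2\rfloor,\quad r:=\lfloor k/p\rfloor,\quad \ell:=r+\lceil\chi\rceil .$$

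Divide the calls into $r$ rounds of $p$ calls, followed by a shorter, possibly empty, round $r+1$. Rounds $r+2,\dots,\ell$ are empty. Let $I_j$ be the set of indices not called in round $j$, so that $|I_j|\ge m/2$.

At the end of round $j$, choose a unit vector $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to all points queried so far. For $j\ge r+1$, choose it orthogonal to $\hat x_k$ as well. The dimension is large enough for this. Define

$$\psi_1(x):=\langle u_1,x\rangle-c,\qquad\psi_j(x):=\langle u_j-\theta u_{j-1},x\rangle\quad(2\le j\le\ell),$$

$$\phi_i(x):=\frac12\Big(\sum_{j:\,i\in I_j}\psi_j(x)^2\Big)^{1/2}.$$

Where $\phi_i>0$, the oracle returns the normalized gradient. At a call $(i,x)$ of round $j$ we have $i\notin I_j$, and $\psi_l(x)=0$ for $l>j$. The answer therefore involves only $u_l$ and $I_l$ with $l<j$. These are already fixed, so the construction is consistent.

The linear part of $\psi:=(\psi_1,\dots,\psi_\ell)$ has norm at most $1+\theta\le2$. Hence each $\phi_i$ is convex and 1-Lipschitz. The common zero set of the $\phi_i$ is

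$$V:=x^*+\{u_1,\dots,u_\ell\}^\perp,\qquad x^*:=c\sum_{j=1}^\ell\theta^{j-1}u_j ,$$

and $\|x^*\|\le1/2$.

To check (4.1), let $x\in X$ and $d:=\mathrm d(x,V)$. The vector $v:=(\langle u_j,x-x^*\rangle)_j$ has norm $d$, and $\psi_j(x)=v_j-\theta v_{j-1}$ with $v_0:=0$. Thus $\|\psi(x)\|\ge(1-\theta)d$. Averaging over $i$ gives $\max_i\phi_i(x)^2\ge\|\psi(x)\|^2/8$.

Let $x':=\mathrm P_V(x)$. Then $\|x'\|\le1+d$, and $\|x'-x^*\|\le1$ because $x'-x^*$ is an orthogonal component of $x$. So the point $(x'+2dx^*)/(1+2d)$ lies in $X\cap V=S$, within $2d$ of $x'$. Therefore

$$\mathrm d(x,S)\le3d\le\frac{3\sqrt8}{1-\theta}\max_i\phi_i(x)\le\chi\max_i\phi_i(x).$$

Finally, $\hat x_k$ is orthogonal to $u_{r+1},\dots,u_\ell$, so

$$\mathrm d(\hat x_k,S)\ge\tfrac12\theta^r\big(1-\theta^{2\lceil\chi\rceil}\big)^{1/2}\ge\tfrac14\theta^r .$$

It remains to use $\theta\ge e^{-18/\chi}$ and $r\le3k/m$. □

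**Lemma 4.2.** *Let $m\ge1$. For each deterministic method there is a normalized instance, with $\phi_i\equiv0$ for $i\ge2$, on which*

$$\mathrm d(\hat x_k,S)\ge\exp(-16k/\chi^2).$$

*This holds even if only calls to $\phi_1$ are counted.*

*Proof.* Put $s:=4/\chi$, $\theta:=\sqrt{1-s^2}$, $\rho_j:=\theta^{j-1}$ and $c_j:=s\rho_j$. We may assume that exactly $k$ calls are made to $\phi_1$, at points $y_1,\dots,y_k$. Put $y_{k+1}:=\hat x_k$.

When $y_j$ is announced, choose a unit vector $u_j$ orthogonal to $y_j,u_1,\dots,u_{j-1}$. Let

$$p_j:=\sum_{l<j}c_lu_l,\qquad x^*:=p_{k+1}+\rho_{k+1}u_{k+1}.$$

Since $c_l^2=\rho_l^2-\rho_{l+1}^2$, we have $\|x^*-p_j\|=\rho_j$ for $j\le k+1$. In particular, $\|x^*\|=1$. Define

$$\psi_j(x):=\max\{c_j-\langle u_j,x\rangle,\ \|x-p_j\|-\rho_j\}\quad(j\le k),\qquad\psi_{k+1}(x):=\|x-x^*\|,$$

$$\phi_1(x):=\max_{1\le j\le k+1}\min\{\psi_j(x),c_j\}.$$

Each $\psi_j$ is convex, 1-Lipschitz and zero at $x^*$. Hence $\phi_1$ is nonnegative, quasi-convex and 1-Lipschitz, and $S=\{x^*\}$.

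Suppose that $\phi_1(x)>0$, and let $j$ be the least maximizing index. Since $\phi_1(x)\le c_j$, the inequality $\phi_1(y)<\phi_1(x)$ implies $\psi_j(y)<\phi_1(x)\le\psi_j(x)$. Thus every subgradient of $\psi_j$ at $x$ is a quasi-subgradient of $\phi_1$. It is nonzero because $\psi_j(x)>\psi_j(x^*)$. The oracle returns the subgradient of least norm, normalized.

At $y_j$ with $j\le k$, the $j$-th term of the maximum equals $c_j$ and all later terms are smaller. The answer therefore depends only on $u_1,\dots,u_j$, and the construction is consistent.

To check (4.1), let $x\in X$ and $t:=\phi_1(x)\le c_1$. There are three cases.

- If $t<c_{k+1}$, then $\|x-x^*\|\le t$.
- If $c_{j+1}\le t<c_j$ for some $j\le k$, then $\psi_j(x)\le t$. Hence $\|x-x^*\|\le2\rho_j+t\le(2/(s\theta)+1)t$.
- If $t=c_1$, then $\|x-x^*\|\le2=2t/s$.

As $\chi\ge18$, we have $\theta\ge0.9$, and each of these bounds is at most $\chi t$. Finally,

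$$\|\hat x_k-x^*\|\ge\rho_{k+1}=(1-s^2)^{k/2}\ge e^{-ks^2}. \qquad\square$$

**Theorem 4.1.** *Let $m,k\ge1$, $\beta\in(0,1]$, $q\ge\beta$ and $L,\kappa,D>0$. Put $\sigma:=(\kappa L)^{1/\beta}$. Suppose that $\chi:=\sigma D^{1-q/\beta}\ge18$ and $n\ge2k+\chi+2$. For each deterministic method there is a QFP on $X=\mathbb B(0,D/2)$, satisfying Assumption 1 and (3.11), on which*

$$\mathrm d(\hat x_k,S)\ge\frac D8\exp\Big(-\frac{108k}{m\chi+\chi^2}\Big). \tag{4.2}$$

*Proof.* Given a normalized instance, put

$$f_i(x):=L\big(\tfrac D2\,\phi_i(2x/D)\big)^\beta .$$

Calls to $f_i$ and to $\phi_i$ simulate each other. Assumption 1 holds because $|s^\beta-t^\beta|\le|s-t|^\beta$ for $s,t\ge0$. By (4.1), for $x\in X$,

$$\mathrm d^q(x,S)\le D^{q-\beta}\mathrm d^\beta(x,S)\le D^{q-\beta}\chi^\beta F^+(x)/L=\kappa F^+(x).$$

If $m\ge\chi$, apply Lemma 4.1 and use $m\chi\ge\Gamma(\chi)/2$. Otherwise apply Lemma 4.2 and use $\chi^2\ge\Gamma(\chi)/2$. □

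For $q=\beta$ we have $\chi=\sigma$, so (4.2) matches Theorem 3.2(i). The next corollary matches Theorem 3.2(ii), whose bound is uniform in $X$.

**Corollary 4.1.** *Let $q>\beta$, $k\ge m+3$ and $n\ge15k$. For each deterministic method there is a QFP on a ball, satisfying Assumption 1 and (3.11), on which*

$$\mathrm d(\hat x_k,S)\ge\frac1{8e}\Big(\frac\sigma{216}\Big(\frac mk+\frac1{\sqrt k}\Big)\Big)^{\frac\beta{q-\beta}} .$$

*Proof.* Choose $\chi$ with $\Gamma(\chi)=108k$. Then $\chi\ge18$ and $\chi\le\min\{108k/m,\sqrt{108k}\}$. Hence $n\ge 2k+\chi+2$ and $1/\chi\ge(m/k+k^{-1/2})/216$. Apply Theorem 4.1 with $D=(\sigma/\chi)^{\beta/(q-\beta)}$. □

**Remark 4.1.** The most violated, cyclic and parallel controls of [9] evaluate $f_1$ only once in every $m$ calls. By Lemma 4.2, the corresponding methods can need $\Omega(m\chi^2)$ calls to halve the distance to $S$. The gain in (1.3) thus cannot be obtained by a sharper analysis of those methods.

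## 5. Application to min-max problems

The method does not need a feasible level to be known in advance. Let $F:=\max_{i\in I}f_i$ and $F^*:=\min_XF$. In this section $S$ may be empty.

**Theorem 5.1.** *Suppose that Assumption 1 holds with known $L$ and $\beta$. Let $0<\delta\le LD^\beta$ and $\chi:=D(L/\delta)^{1/\beta}$. There is a deterministic method that finds $x\in X$ with $F(x)\le F^*+\delta$ in at most $C(m\chi+\chi^2)$ calls, where $C$ depends only on $\beta$.*

*Proof.* We maintain $x\in X$ and numbers $\alpha,\Delta$ with

$$\alpha\le F^*\le F(x)\le\alpha+\Delta .$$

Initially $x$ is arbitrary, $\Delta=LD^\beta$ and $\alpha=F(x)-\Delta$. This costs $m$ calls.

While $\Delta>\delta$, run Algorithm 3.1 from $x$ on the functions $f_i-\alpha-\Delta/3$, with tolerance $\Delta/3$, $R=D$ and $T=11D(6L/\Delta)^{1/\beta}$. Allow it $3mT+120T^2$ calls.

If it stops, its output satisfies $F\le\alpha+2\Delta/3$ by Theorem 3.1(i), and this output replaces $x$. If it does not stop, Theorem 3.1(ii) shows that $F^*>\alpha+\Delta/3$, and we increase $\alpha$ by $\Delta/3$. In both cases we replace $\Delta$ by $2\Delta/3$, and the invariant is preserved.

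Successive values of $T$ grow by a factor of at least $3/2$ and never exceed $11\cdot6^{1/\beta}\chi$. Summing the costs proves the claim. □

**Remark 5.1.** For convex $L$-Lipschitz functions, an ordinary subgradient oracle supplies the required quasi-subgradients: normalize the subgradient, or take any unit vector if it is zero. The bound becomes

$$O\big(mLD/\delta+(LD/\delta)^2\big).$$

Both terms are necessary for deterministic methods on a ball of high dimension, once $LD/\delta$ exceeds an absolute constant. The second term is the classical lower bound [14], which also covers $m=1$.

For the first term, let $m\ge2$ and scale the convex instance of Lemma 4.1 as in Theorem 4.1, with $\beta=1$ and parameter $\chi':=LD/(24\delta)\ge18$. After $k\le m\chi'/54$ calls, an output in $X$ satisfies

$$F(\hat x_k)-F^*\ge\frac{L\,\mathrm d(\hat x_k,S)}{\chi'}\ge\frac{LD}{8e\chi'}>\delta .$$

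## 6. Conclusion

For Hölder continuous quasi-convex constraints, the deadline control lowers the deterministic cost of the QFP from order $m\chi^2$ to order $m\chi+\chi^2$. Under a Hölder-type error bound it gives the linear and sublinear rates (1.3). In the ranges stated in Section 4, these are the best dimension-free worst-case rates of deterministic methods, up to constants depending on $\beta$ and $q$.

The results concern oracle calls. The numerical constants are large and have not been optimized, the method stores $O(m)$ vectors, and we have not tested it numerically. The rates also require either the Hölder constants or the error bound constants. The question of an unknown Hölder modulus raised in [9] is therefore addressed only to the extent described in Remark 3.2.
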